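# Efficient Learning of Recursive Unordered Tree Patterns from Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that *recursive unordered patterns*, RUP, are exactly learnable in polynomial time from equivalence and membership queries when trees are written with shared subtrees. The class contains the deterministic top-down tree automata read modulo the order of siblings. It allows optional or repeated children, and the types of siblings are hidden and may overlap arbitrarily. We deduce that unordered tree patterns with regular path expressions, given by DFAs, are learnable under the into-matching semantics over every finite alphabet, with no sharing. We also show that polynomial time exact learnability is closed under unordered products. Under standard cryptographic assumptions, the main theorem fails if sharing is forbidden, or if a repeated child may compete with another repeated or optional child.

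**Keywords:** Exact learning, unordered trees, tree automata, regular path expressions, schema inference, compressed queries

## 1 Introduction

Semi-structured data are often modeled as labeled trees in which the order of siblings has no meaning. Query languages such as Lorel [1] and UnQL [9] describe these trees by patterns whose edges are regular path expressions. Schema languages such as ShEx (see [14]) describe them by recursive types. Arimura, Sakamoto and Arikawa [6] approached the learning of such descriptions through a simplified model, the *ordered gapped tree patterns* (OGT), under the one-to-one *into* semantics of Amoth, Cull and Tadepalli [2]. In that model siblings are ordered, a gap stands for an arbitrary path, there is no recursion, and the alphabet is infinite.

In this paper, we remove these four restrictions for patterns without repeated variables. The main obstacle appears at a single node. Suppose that the node needs $r$ children, of types $L_1,\dots,L_r$, in any order. Take a positive example whose children happen to have all $r$ types, and vary one child. The answers describe only the union $L_1\cup\dots\cup L_r$, and unions of DFAs are cryptographically hard to learn, even with membership queries [5]. In a recursive pattern this ambiguity can arise at every level.

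Query learning of automata begins with Angluin [3]. Sakakibara [17] extended it to deterministic bottom-up tree automata. Marušić and Worrell [15] learn multiplicity tree automata with queries and counterexamples written as DAGs, a convention that we adopt. Both kinds of automata can be exponentially larger than our patterns (Proposition 1). For unordered trees, the patterns of [2] have neither path expressions nor recursion. Ciucanu and Staworko [12] infer schemas in which the label of a node determines its type. Groz, Lemay, Staworko and Wieczorek [14] allow overlapping types, but every node of their input is annotated with its types, and their characteristic samples can be exponentially large. Caulfield and Seshia [10] show how to learn *ordered* products of learnable concepts, given membership queries and a positive example.

We prove the following results, where EQ and MQ denote equivalence and membership queries.

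1. The class RUP is polynomial time learnable using EQ and MQ on trees with shared subtrees (Theorem 10). This is the main theorem.
2. Unordered tree patterns with regular gaps are polynomial time learnable using EQ and MQ on ordinary trees (Theorem 11).
3. Unordered products of any number of concepts from a polynomial time learnable class are polynomial time learnable (Theorem 5).
4. Under the assumptions of [5], RUP is not learnable when queries must be written out in full (Theorem 12). The one restriction that RUP places on repeated children cannot be dropped either (Theorem 13).

The key step is a membership test for a hidden type that checks its own answers. It either answers correctly or produces a few trees, one of which refutes an inclusion between two hidden types. The second outcome can occur only quadratically often. The check copies a subtree many times, which is why sharing matters. By Theorems 10 and 12, compression of the queries alone turns an intractable learning problem into a tractable one.

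Section 2 gives the definitions. Section 3 presents the learning algorithm, and Section 4 adapts it to regular gaps. Section 5 proves the hardness results, and Section 6 concludes.

## 2 Preliminaries

Let $\Sigma$ be a finite alphabet. Trees are finite, rooted, unordered and labeled by $\Sigma$. We write $a(t_1,\dots,t_k)$ for the tree with root label $a$ and children $t_1,\dots,t_k$. A *subtree* consists of a node and all its descendants. A *context* $C$ is a tree with one special leaf $\square$, and $C[z]$ is the result of replacing that leaf by $z$. The cardinality of a set $S$ is $\#S$.

A tree in *shared form* is a rooted DAG, with multiple edges allowed, that unfolds to the tree. Its size counts nodes and edges. Nodes that represent equal subtrees can be merged bottom-up in polynomial time.

**2.1 Recursive unordered patterns**

**Definition 1** A *recursive pattern* $A$ has a finite set $Q$ of states, an initial state $q_0$, and at most one *rule*
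$$q\to a(s_1,\dots,s_h)\qquad(h\ge 0)$$
for each $q\in Q$ and $a\in\Sigma$. Each *slot* $s_i$ has the form $p$ (*plain*), $p^?$ (*optional*) or $p^*$ (*starred*), with $p\in Q$.

A tree $a(t_1,\dots,t_k)$ belongs to $L(q)$ if $q$ has a rule for $a$ and the $k$ children can be assigned to its slots so that:

- each child lies in the language of the state of its slot;
- each plain slot receives exactly one child, and each optional slot at most one.

We put $L(A)=L(q_0)$. The size $|A|$ is the total number of states, rules and slots. A rule is *admissible* if it has no starred slot, or if it has one starred slot and all its other slots are plain. RUP is the class of recursive patterns whose rules are admissible.

Membership in $L(A)$ is decidable in polynomial time, also in shared form, by solving one bipartite flow problem for each node and state.

Let $\top$ be a state with the rules $\top\to a(\top^*)$ for all $a$. Then $a(p_1,\dots,p_k)$ expresses onto-matching and $a(p_1,\dots,p_k,\top^*)$ expresses into-matching. Order can be imposed by inserting a node labeled $i$ above the $i$-th child. Up to this coding, RUP contains every deterministic top-down tree automaton in which any chosen set of symbols is read commutatively. If children are grouped under field names, each field has its own rule, so admissibility restricts only slots of the same field.

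**2.2 Regular gapped tree patterns**

**Definition 2** A *regular gapped tree pattern* (RGT) is an unordered tree $\pi$ in which no node has exactly one child and each node $x$ carries a DFA $M_x$ over $\Sigma$. The subpattern at $x$ *matches* a tree $t$ if $t$ has a node $w$ such that:

- $M_x$ accepts the labels on the path from the root of $t$ to $w$, both ends included;
- the subpatterns at the children of $x$ match the subtrees at pairwise distinct children of $w$.

$L(\pi)$ is the set of trees matched by $\pi$, and $|\pi|$ is the total size of its DFAs.

Thus each maximal non-branching stretch of a pattern is described by one DFA. A stretch of constants and gap variables as in [6] has a DFA of polynomial size. Hence RGT contains the unordered counterparts of the OGT without repeated variables. The paths of a matching are disjoint, as in the query-injective semantics of [13]. Matching is decidable in polynomial time by dynamic programming with bipartite matching.

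**Proposition 1** *There are RGTs $\pi_r$ of size $O(r^2)$ such that every deterministic bottom-up automaton for $L(\pi_r)$, and every multiplicity tree automaton for its characteristic function, has at least $2^r-1$ states. These languages also have RUPs of size $O(r^2)$.*

**Proof:** The root of $\pi_r$ accepts only the word $a$ and has $r$ leaves as children. The $i$-th leaf accepts the words of $\{0,1\}^r$ whose $i$-th letter is 1. Rules with a slot $\top^*$ give an equivalent RUP.

Identify words with paths. For nonempty $I\subseteq\{1,\dots,r\}$, let $C_I$ have root $a$ and the following children: $\square$, the $i$-th unit vector for each $i\notin I$, and $\#I-1$ copies of $1^r$. For $z\in\{0,1\}^r$, the tree $C_I[z]$ is matched if and only if $z$ has a 1 in $I$.

Add a zero column for $I=\emptyset$. The matrix of these answers is then the all-ones matrix minus the disjointness matrix. The latter is a Kronecker power of an invertible $2\times2$ matrix, so the rank is at least $2^r-1$ over every field. For either kind of automaton, the matrix factors through the states. ■

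**2.3 Learning model**

We use exact learning [4]. The query $MQ(t)$ tells whether $t$ is in the target language. The query $EQ(H)$ returns *yes* if $H$ defines that language, and otherwise returns an arbitrary counterexample. A polynomial time learner must halt with a correct hypothesis. At every moment, its running time must be polynomial in the size $n$ of the target and the size $m$ of the largest counterexample so far. For RUP, queries and counterexamples are in shared form. For RGT they are ordinary trees.

## 3 Learning Recursive Unordered Patterns

Fix a target $A\in\mathrm{RUP}$ with state set $Q$ and size $n$. Let $\bot$ be an additional state with no rules.

**3.1 Outline of the algorithm**

The algorithm is shown in Fig. 1. It maintains a finite *pool* $P$ of trees, closed under subtrees. The *row* of a state $p$ is $row(p)=L(p)\cap P$. In each phase, the algorithm explores the target from the root, computes the rows of the states it meets, and identifies states with equal rows. Only the pool is retained between phases. The phase number $N$ serves as a guess for $n$.

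The learner refers to hidden states by *addresses*. An address $v$ has a context $C_v$ and a set $R_v\subseteq P$, intended to be the row of its state. *Expanding* an address $u$ at a label $a$ creates $K$ addresses $(u,a,1),\dots,(u,a,K)$.

Let $\varepsilon$ be a blank symbol and let $D=P\cup\{\varepsilon\}$. For a $K$-tuple $y$ of trees and blanks, $a\langle y\rangle$ denotes the tree with root $a$ whose children are the non-blank entries of $y$.

```
Algorithm LEARN-RUP
Given:  Oracles EQ and MQ for the target A.
Output: A pattern H in RUP with L(H) = L(A).

P := ∅;
for N = 1, 2, ... do                                  /* phase N */
  K := N + the largest number of children of a node in P (0 if P = ∅);
  create the address ρ with C_ρ := □ and R_ρ := {t ∈ P : MQ(t) = yes};
  V := {ρ};
  for each u ∈ V, including those added in this loop,
      and each root label a of a tree in R_u do
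    choose a K-tuple y0 over D with a<y0> ∈ R_u;
    (F_1,...,F_K) := Factor(D, y0), with the oracle y ↦ Test(u, a<y>);
    if some F_j is empty then abandon the phase;
    for j = 1,...,K do
      create v = (u,a,j) with R_v := F_j − {ε} and C_v as in 3.4;
      if R_v ≠ ∅ and R_v ≠ R_w for all w ∈ V then add v to V;
    if #V > N then abandon the phase;
    give u a rule for a as in 3.5;
  H := the pattern with states V, initial state ρ, and these rules;
  if EQ(H) = yes then return H;
  else add all subtrees of the counterexample to P;
```
*Figure 1: The learning algorithm for RUP. Test may also interrupt a phase after enlarging P.*

To see the idea, take a rule $q_0\to a(p_1,p_2)$ with $t\in row(p_1)=row(p_2)$. The query $a(z,t)$ tests whether $z$ is in $L(p_1)\cup L(p_2)$, and $a(z,z)$ tests the intersection. If the answers agree, we know the answer for both states. If they differ, adding $z$ to the pool separates the two rows permanently.

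**3.2 Novel trees and unordered products**

**Definition 3** A tree $t$ is *novel* for $P$ if one of the following holds.

1. There are $p,p'\in Q\cup\{\bot\}$ with $row(p)\subseteq row(p')$ and $t\in L(p)\setminus L(p')$.
2. There is $p\in Q$ with $t\in L(p)$ such that no tree in $row(p)$ has the root label of $t$.

The learner never has to recognize novel trees. They are used only in the analysis.

**Lemma 2** *At most $n^2$ enlargements of the pool add a tree that is novel for the current pool.*

**Proof:** Count the pairs $(p,p')$ with $row(p)\not\subseteq row(p')$, together with the rules $p\to a(\cdots)$ for which $row(p)$ contains a tree with root $a$. This count never decreases, and it increases when a novel tree is added. It is at most $(\#Q)^2$ plus the number of rules, which is at most $n^2$. ■

The *unordered product* $S_1\otimes\dots\otimes S_K$ is the set of $K$-tuples whose entries can be matched bijectively to the factors so that each entry belongs to its factor.

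Consider an admissible rule $q\to a(\cdots)$ with fewer than $K$ slots. We associate $K$ *places* with it. Each unstarred slot gives one place, with the state of that slot. The remaining places, of which there is at least one, are *fillers*. Their state is the starred state if there is one, and $\bot$ otherwise. Let $p_j$ be the state of place $j$. Put $S_j=L(p_j)$ if the place comes from a plain slot, and $S_j=L(p_j)\cup\{\varepsilon\}$ otherwise.

**Lemma 3** *For every $K$-tuple $y$ of trees and blanks, $a\langle y\rangle\in L(q)$ if and only if $y\in S_1\otimes\dots\otimes S_K$.*

**Proof:** A matching to the places gives an assignment to the slots. Conversely, take an assignment to the slots. Suppose there are $k$ plain slots and a starred slot. The starred slot receives at most $K-k$ children, and by admissibility there are exactly $K-k$ fillers. So, with or without a starred slot, the children go to distinct places. The unused places are not plain, and they take the blanks. ■

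**3.3 The factoring algorithm**

The procedure in Fig. 2 recovers the factors of an unordered product over a finite set. Its ingredients are known in other forms. Count is the greedy exchange for a transversal matroid. Factor reconstructs a coverage function from its values, as do Chakrabarty and Huang [11]. A similar subtraction of contained types occurs in [14].

```
Procedure Count(R)
  y := y0;
  while replacing one entry of y that lies in R by an element of D − R
        gives a tuple accepted by the oracle do
    make such a replacement;
  return the number of entries of y that lie in R;

Procedure Factor(D, y0)
  for j = 1,...,K do
    R := D;
    for each z ∈ D do
      if Count(R − {z}) > #{i < j : F_i ⊆ R − {z}} then R := R − {z};
    F_j := R;
  return (F_1,...,F_K);
```
*Figure 2: The factoring algorithm*

**Lemma 4** *With any oracle, Factor makes $O(K^3(\#D)^2)$ oracle calls. If the oracle decides $B_1\otimes\dots\otimes B_K$, where $B_j\subseteq D$, and accepts $y_0$, then Factor returns $B_1,\dots,B_K$ in some order.*

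**Proof:** Count makes at most $K$ replacements, and each search tries at most $K\cdot\#D$ tuples. This gives the bound.

Fix a matching of the final tuple of Count$(R)$. An entry matched to a factor $B_i\subseteq R$ lies in $R$. An entry matched to a factor $B_i\not\subseteq R$ lies outside $R$, since otherwise it could be replaced by an element of $B_i\setminus R$. Hence Count$(R)=\#\{i:B_i\subseteq R\}$.

Suppose that $F_1,\dots,F_{j-1}$ are $j-1$ of the factors, counted with multiplicity. The test in Factor then asks whether a remaining factor is contained in $R\setminus\{z\}$. So the final $R$ contains a remaining factor $B$. Any $z\in R\setminus B$ would have been removed when it was examined. Thus $F_j=B$. ■

This already gives a general closure property.

**Theorem 5** *Let $\mathcal C$ be polynomial time learnable using EQ and MQ, with hypotheses that can be evaluated in polynomial time. Then the products $c_1\otimes\dots\otimes c_K$, with $K\ge1$ and $c_j\in\mathcal C$, are learnable using EQ and MQ in time polynomial in $K$, the sizes of the $c_j$, and $m$. The hypotheses are $\emptyset$ and unordered products of hypotheses for $\mathcal C$.*

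**Proof:** Unless the target is empty, $EQ(\emptyset)$ gives a positive tuple $y_0$ and hence $K$. We maintain a finite set $X$, initially the entries of $y_0$. We also maintain sets $F_j$ such that $F_j=c_{\sigma(j)}\cap X$ for some permutation $\sigma$. Whenever $X$ grows, we run Factor over $X$ and number its outputs so that they extend the old $F_j$. This is possible by Lemma 4. A permutation that fits the current $X$ fits all earlier ones. There are finitely many permutations, so one $\sigma$ fits throughout the run.

Run $K$ copies of the learner for $\mathcal C$. We may assume that it stops only after a successful EQ. If copy $j$ asks $MQ(z)$, add $z$ to $X$ and answer according to $F_j$. When all copies have proposed hypotheses $h_j$, ask $EQ(h_1\otimes\dots\otimes h_K)$. Add the entries of the counterexample to $X$. Some $h_j$ disagrees with $F_j$ on one of these entries, since otherwise the two products would classify the tuple alike. Return that entry to copy $j$.

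Every answer given to copy $j$ is correct for $c_{\sigma(j)}$, and its counterexamples have size at most $m$. Hence each copy takes finitely many steps and obeys its time bound. The set $X$ therefore stays polynomially small. ■

In a recursive pattern we cannot apply Theorem 5 level by level, because its overhead would be multiplied at each level. The next procedure has an overhead that is only added.

**3.4 The testing algorithm**

Suppose that expanding $u$ at $a$ produced nonempty sets $F_1,\dots,F_K$. For $v=(u,a,j)$ we define $C_v=C_u[a\langle y\rangle]$, where $y_j=\square$ and, for $i\ne j$,
$$y_i\in F_i\setminus F_j\ \text{ if } F_i\not\subseteq F_j,\qquad y_i\in F_i\ \text{ otherwise.}$$

We say that a phase is *sound* up to some moment if states $q_v$ can be assigned to the addresses created so far as follows. First, $q_\rho=q_0$. Second, for every completed expansion of $u$ at $a$, the state $q_u$ has a rule for $a$ with fewer than $K$ slots, and its places can be numbered so that
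$$q_{(u,a,j)}=p_j\quad\text{and}\quad F_j=S_j\cap D\qquad(1\le j\le K).$$
In particular $R_v=row(q_v)$. In the next two lemmas we assume that the phase is sound so far, and we fix such an assignment.

**Lemma 6** *Let $v$ be an address and let $z$ be any tree.*

1. *If $z\in L(q_v)$, then $C_v[z]\in L(A)$.*
2. *If $z\notin L(q_v)$ and $C_v[z]\in L(A)$, then $C_v[z]$ has a novel subtree.*

**Proof:** We use induction on the depth of $v$. Both claims are trivial for $\rho$. Let $v=(u,a,j)$. Let $y$ be the tuple defining $C_v$ with $z$ in place of $\square$, and put $z'=a\langle y\rangle$. Then $C_v[z]=C_u[z']$.

If $z\in L(p_j)$, then $y_i\in S_i$ for every $i$. So $z'\in L(q_u)$ by Lemma 3, and claim 1 follows by induction.

For claim 2, the induction hypothesis applies if $z'\notin L(q_u)$. Otherwise Lemma 3 gives a matching of $y$ to the places. Let $X=\{i:F_i\not\subseteq F_j\}$. For $i\in X$, the entry $y_i$ lies in $D\setminus F_j$, so it can be matched only to a place in $X$. These entries therefore occupy all the places in $X$, and $z$ is matched to a place $l$ with $F_l\subseteq F_j$. Thus $row(p_l)\subseteq row(p_j)$ and $z\in L(p_l)\setminus L(p_j)$. So $z$ is novel. ■

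A negative answer obtained through a context is therefore reliable, while a positive one may not be. The procedure in Fig. 3 verifies all positive answers for the places of one rule with a *single* recursive call.

```
Procedure Test(v, z)
  if v = ρ then return MQ(z);
  let v = (u,a,j), and let F_1,...,F_K be the sets of that expansion;
  I := {i : MQ(C_(u,a,i)[z]) = yes};
  if j ∉ I then return no;
  let y_i := z for i ∈ I, and choose any y_i ∈ F_i for i ∉ I;
  if Test(u, a<y>) = yes then return yes;
  add all subtrees of the trees C_(u,a,i)[z], i ∈ I, to P;
  interrupt the phase and start the next one;
```
*Figure 3: The testing algorithm*

**Lemma 7** *Test$(v,z)$ either decides correctly whether $z\in L(q_v)$, or interrupts the phase after adding a novel tree to the pool.*

**Proof:** We use induction on the depth of $v$. The case $v=\rho$ is trivial. Otherwise let $I_*=\{i:z\in L(p_i)\}$. Lemma 6(1) gives $I_*\subseteq I$, so the answer *no* is correct. We claim that
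$$a\langle y\rangle\in L(q_u)\iff I=I_*.$$
If $I=I_*$, then $y_i\in S_i$ for all $i$, and Lemma 3 applies. Conversely, a matching of $y$ sends $\#I$ copies of $z$ to distinct places, all of them in $I_*$. Hence $\#I\le\#I_*$, and $I=I_*$.

If the recursive call interrupts the phase, the lemma holds by induction. Otherwise its answer is correct. If that answer is *yes*, then $j\in I=I_*$. If it is *no*, there is some $i\in I\setminus I_*$. By Lemma 6(2), the tree $C_{(u,a,i)}[z]$ has a novel subtree, and Test adds it to the pool. ■

**3.5 Analysis**

We first specify the rule of $u$ for $a$. For $F_j\neq\{\varepsilon\}$, let $w_j\in V$ be the address with $R_{w_j}=F_j\setminus\{\varepsilon\}$.

- Every $F_j$ with $\varepsilon\notin F_j$ gives a plain slot $w_j$.
- If some factor equals $\{\varepsilon\}$, every $F_j\supsetneq\{\varepsilon\}$ gives a slot $w_j^?$.
- If no factor equals $\{\varepsilon\}$, the first $F_j$ containing $\varepsilon$, if there is one, gives a slot $w_j^*$.

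The rule is always admissible.

Call $H$ *faithful* if the following holds for all $v\in V$ and $a\in\Sigma$. The state $v$ has a rule for $a$ exactly when $row(q_v)$ contains a tree with root $a$. This rule is obtained from the rule of $q_v$ by dropping the non-plain slots with empty row and replacing each remaining state $p$ by some $w\in V$ with $row(q_w)=row(p)$.

**Lemma 8** *Every phase $N\ge n$ is sound and is not abandoned. Unless Test interrupts it, its hypothesis $H$ is faithful.*

**Proof:** Suppose the phase is sound before $u$ is expanded at $a$. Since $R_u=row(q_u)$ contains a tree with root $a$, the state $q_u$ has a rule for $a$. This rule has fewer than $n\le K$ slots. By Lemmas 3 and 7, unless Test interrupts, Factor receives correct answers for $(S_1\cap D)\otimes\dots\otimes(S_K\cap D)$. This product contains $y_0$. By Lemma 4, the factors returned are nonempty and soundness is preserved.

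The members of $V$ have distinct rows, and their states lie in $Q$. So $\#V\le n\le N$, and the phase is not abandoned.

It remains to check the rules. If the target rule has no starred slot, or a starred slot with empty row, every filler has the factor $\{\varepsilon\}$. Our rule then keeps the plain slots and the optional slots with nonempty row. If the target rule has a slot $p^*$ with nonempty row, then by admissibility every factor containing $\varepsilon$ equals $row(p)\cup\{\varepsilon\}$. Our rule then keeps the plain slots and the starred slot. ■

**Lemma 9** *If $H$ is faithful, every counterexample to $H$ has a novel subtree.*

**Proof:** Let $t$ have no novel subtree. We show by induction on $t$ that $t\in L(v)\iff t\in L(q_v)$ for all $v\in V$. The case $v=\rho$ proves the lemma.

Let $a$ be the root label of $t$. If $v$ has no rule for $a$, then $t\notin L(v)$. Also $t\notin L(q_v)$, since otherwise $t$ would be novel by condition 2.

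Suppose $v$ has a rule for $a$, and let $t'$ be a child of $t$. If a slot with state $p$ was dropped, then $row(p)\subseteq row(\bot)$, so $t'\notin L(p)$. If $p$ was replaced by $w$, then
$$t'\in L(p)\iff t'\in L(q_w)\iff t'\in L(w).$$
The first equivalence holds because the rows are equal and $t'$ is not novel. The second is the induction hypothesis. Hence the two rules admit the same assignments of the children of $t$. ■

**Theorem 10** *LEARN-RUP exactly learns every $A\in\mathrm{RUP}$ in time polynomial in $n=|A|$ and $m$, using MQ on trees in shared form and at most $n^2+n$ EQ. All its hypotheses belong to RUP.*

**Proof:** By Lemmas 7, 8 and 9, each phase $N\ge n$ either succeeds or adds a novel tree. By Lemma 2, there are at most $n^2+n$ phases, each with at most one EQ.

The following bounds hold in every phase, sound or not. Factor calls Test only on addresses of depth less than $N$ and on trees whose children are in $P$. Such a call makes at most $KN+1$ MQ. Each level of its recursion builds one new node above $z$ and the pool, and each context adds fewer than $N$ further nodes. So every query has at most $\#P+2N$ nodes in shared form. An interruption adds at most $(K+1)N$ trees to $P$, and each new node has at most $K$ children. A counterexample adds at most $m$ trees, whose nodes have at most $m$ children.

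By induction on $N$, in phase $N$ we have $K\le m+N^2$ and $\#P\le N(m+(m+N^2+1)N)$. The phase performs at most $N\cdot\#P$ expansions, each with $O(K^3(\#P+1)^2)$ calls of Test. All these quantities are polynomial in $n$ and $m$. ■

## 4 Extension for regular gapped trees

For RGT we want ordinary trees as queries and RGTs as hypotheses. Both can be obtained because a pattern has a fixed number of leaves.

**Theorem 11** *Over every finite alphabet, RGT is polynomial time learnable using EQ and MQ on ordinary trees, with hypotheses in RGT.*

**Proof:** Let $E(\pi)$ be the set of trees that are completely covered by the paths of some matching of $\pi$. Its members have as many leaves as $\pi$. The language $L(\pi)$ is closed under adding leaves. To *prune* a member of $L(\pi)$, delete leaves for as long as the tree stays in $L(\pi)$. The result lies in $E(\pi)$, since a leaf missed by a matching could still be deleted.

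Let $\pi_*$ be the target. We first ask EQ on a pattern with empty language. If a counterexample is returned, we prune it using MQ and obtain $t_0\in E(\pi_*)$. This reveals the number $\ell$ of leaves of $\pi_*$.

Without changing $L(\pi_*)$, we may assume that each leaf DFA accepts all extensions of the nonempty words it accepts. Then
$$E(\pi_*)=\{t\in L(\pi_*): t\text{ has }\ell\text{ leaves}\}.$$
Indeed, in such a tree the nodes missed by a matching form chains below the ends of the leaf paths, and these paths can be extended to cover them.

*Reduction to RUP.* We *mark* a tree by changing each label $a$ to $a^\circ$ at the nodes with exactly one child. Define $A\in\mathrm{RUP}$ with states $(x,s)$, where $x$ is a node of $\pi_*$ and $s$ is a state of $M_x$. Its rules are
$$(x,s)\to a^\circ\big((x,s\cdot a)\big),\qquad (x,s)\to a\big((x_1,s_1),\dots,(x_k,s_k)\big)\ \text{ if } s\cdot a\text{ is accepting}.$$
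Here $x_1,\dots,x_k$ are the children of $x$, and $s_i$ is the initial state of $M_{x_i}$. The initial state of $A$ pairs the root of $\pi_*$ with the initial state of its DFA. Then $L(A)$ is the marked version of $E(\pi_*)$, and $|A|$ is polynomial in $|\pi_*|$.

To answer an MQ for $A$, check on the DAG that the marks are correct and that the unfolding has $\ell$ leaves. If not, answer *no*. Otherwise the unfolding has at most $\ell$ times as many nodes as the DAG, and we ask an ordinary MQ.

*Shaping the hypothesis.* We run LEARN-RUP for $A$, with the subtrees of the marked $t_0$ as the initial pool. We change it by dividing $V$ into *groups*, the first of which is started by $\rho$.

- An address created at a marked label is compared only with the group of its parent. It joins this group if its row is nonempty and new to the group. The slot of the rule points into this group.
- The first expansion of a group at an unmarked label is carried out. Each resulting address with nonempty row is put into $V$ and starts its own *child group*. These addresses are the slots of the rule.
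- Later expansions of that group at unmarked labels are skipped. Their rules copy the slots of the first.

The proof of Lemma 8 used $N\ge n$ only to bound the number of slots and $\#V$. All slots of $A$ are plain, so a rule being expanded has as many slots as some pool tree has children. This is less than $K$, and hence every phase is sound.

The states of one group have the form $(x,\cdot)$ for a single $x$, and different groups have different $x$. So $\#V\le|A|$ still holds. All unmarked rules of the states $(x,\cdot)$ have the same slots, so copying keeps $H$ faithful.

The groups form a tree in which no node has exactly one child. Read each group as a DFA that accepts $a_1\cdots a_j$ when $a_1^\circ\cdots a_{j-1}^\circ$ leads from the starting address to an address with a rule for $a_j$. This takes two states per address and two further states. We obtain $\pi_H\in\mathrm{RGT}$ such that $L(H)$ is the marked version of $E(\pi_H)$. We ask $EQ(\pi_H)$ and stop if the answer is *yes*.

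*Counterexamples.* A counterexample in $L(\pi_*)\setminus L(\pi_H)$ is pruned, using MQ, to a tree in $E(\pi_*)\setminus L(\pi_H)$. A counterexample in $L(\pi_H)\setminus L(\pi_*)$ is pruned, using the matching algorithm, to a tree in $E(\pi_H)\setminus L(\pi_*)$. In both cases the marked result distinguishes $H$ from $A$, and we add its subtrees to the pool. Lemma 9 and the bounds in the proof of Theorem 10 now apply. ■

## 5 Hardness results

We use *prediction with membership queries* [5]. A predictor is given bounds $s$ and $l$ on the sizes of the target and the examples, and an error bound $\eta$. It draws labeled examples from an arbitrary distribution and asks MQ. It must then classify a fresh example with error at most $\eta$, in time polynomial in $s$, $l$ and $1/\eta$. A polynomial time exact learner with any polynomial time evaluable hypotheses yields such a predictor [4].

Throughout this section we assume that at least one of the following is intractable: testing quadratic residuosity, inverting RSA, or factoring Blum integers. Angluin and Kharitonov [5] proved that then *neither Boolean formulas nor finite unions of DFAs are predictable with membership queries in polynomial time*.

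We code $w\in\{0,1\}^*$ as the *chain* $\hat w$, the path that spells $w$ and ends in a leaf labeled $c$. A DFA becomes a recursive pattern accepting the corresponding chains. We use the name of the DFA for its initial state.

**Theorem 12** *If membership queries must be ordinary trees, RUP is not predictable with membership queries in polynomial time. This holds over a fixed alphabet and with plain slots only.*

**Proof:** Let $U=L(M_1)\cup\dots\cup L(M_r)$ be an unknown union of DFAs of size at most $s$. By adding empty automata, we may assume that $r=s\ge2$. Let $W$ accept all chains, and let $e$ be a leaf with a new label. For a state $p$, let $p{+}e$ be a new state with the rules of $p$ and a rule accepting $e$. Define
$$\begin{aligned}
B_0&\to a(W,W,W{+}e,\dots,W{+}e), & B_{j+1}&\to b(B_j,B_j),\\
G_0&\to a(M_1{+}e,\dots,M_r{+}e)\mid e,\qquad & G_{j+1}&\to b(G_j,B_j{+}e)\mid e,
\end{aligned}$$
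where both rules for $a$ have $r$ slots. The states $B_j$ do not depend on the unknown automata. The target is $G_d$, for a number $d$ chosen below.

Put $t_0(w)=a(\hat w,e,\dots,e)$, with $r$ children, and $t_{j+1}(w)=b(t_j(w),e)$. Since $t_j(w)\notin L(B_j{+}e)$, we have $t_d(w)\in L(G_d)$ if and only if $w\in U$. This translates the examples.

We claim that for $t\notin L(B_j)$, membership of $t$ in $L(G_j)$ can be decided in polynomial time using MQ for $U$. The tree $e$ is always accepted, so let $t\ne e$.

For $j=0$, reject unless $t$ has root $a$ and $r$ children, each a chain or $e$. As $t\notin L(B_0)$, at most one child is a chain. Accept if there is none, and otherwise ask whether its word is in $U$.

For $j+1$, reject unless $t=b(t_1,t_2)$. We may assume $t_2\notin L(B_j)$. If also $t_1\notin L(B_j)$, apply the claim to both children. If $t_1\in L(B_j)$, then $t\in L(G_{j+1})$ if and only if $t_2\in L(G_j)$. Indeed, assigning $t_2$ to the slot $B_j{+}e$ forces $t_2=e$, which is in $L(G_j)$. This proves the claim.

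Every tree in $L(B_d)$ has at least $2^d$ nodes. For $d\ge s+l+1/\eta$, a predictor for RUP runs on our target and examples in time polynomial in $d$. Take $d=\lceil s+l+1/\eta\rceil$ plus a constant large enough that this time is less than $2^d$. The predictor then cannot write any member of $L(B_d)$. So we can answer all its queries, and we obtain a predictor for $U$. ■

Every inadmissible rule contains a starred slot together with an optional slot or a second starred slot. Either pair suffices for hardness.

**Theorem 13** *Fix $\mu\in\{?,*\}$, and extend RUP by rules of the form $q\to a(p_1^{\mu},p_2^*)$. The resulting class is not predictable with membership queries in polynomial time, even when queries are in shared form.*

**Proof:** We use the repetition technique of [16, 5]. Let $\varphi$ be an unknown formula of size at most $s$ in $l$ variables. By [18, 7], it has a width 5 branching program whose length $k$ is a fixed polynomial in $s$. Hence there is a DFA $M$ of size $O(kl)$ that accepts $x^k$, for $x\in\{0,1\}^l$, if and only if $\varphi(x)=1$. It executes one instruction on each copy of $x$.

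For $i\le l$, let the DFA $J_i$ accept the words with different letters at two positions congruent to $i$ modulo $l$. Put $r=l+1$, and let $J_r$ accept the words whose length is not $kl$. These DFAs have polynomial size and do not depend on $\varphi$. The words rejected by all of them are exactly the words $x^k$.

Let $E_i$ be a new state with the rules of the initial state of $J_i$ and the rule $E_i\to a(E_i,\top^*)$. Put $G_{r+1}=M$ and
$$G_i\to a(G_{i+1}^{\mu},E_i^*)\qquad(1\le i\le r).$$
The target is $G_1$. Translate an example $x$ into a path of $r$ nodes labeled $a$ followed by the chain of $x^k$. None of the slots $E_i^*$ can be used on this tree, so it is accepted if and only if $\varphi(x)=1$.

We show by downward induction on $i$ how to decide whether $t\in L(G_i)$, using MQ for $\varphi$, whenever $t\notin L(E_1)\cup\dots\cup L(E_{i-1})$.

For $i=r+1$, reject unless $t$ is a chain. Its word must then be some $x^k$, and we ask for $\varphi(x)$.

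For $i\le r$, reject unless $t$ has root $a$. No child of $t$ is in $L(E_j)$ for $j<i$, since otherwise $t$ would be. The children in $L(E_i)$ can all be assigned to $E_i^*$. The induction hypothesis applies to the other children. Accept if they all lie in $L(G_{i+1})$ and, when $\mu$ is $?$, there is at most one of them, counted with multiplicity.

Each pair of a DAG node and an index $i$ is processed once. The case $i=1$ therefore answers every query in polynomial time. So a predictor for the extended class would predict $\varphi$. ■

## 6 Conclusion

We have shown that unordered siblings, overlapping hidden types, regular paths and recursion can be learned together in polynomial time. Under cryptographic assumptions, the recursive class needs shared subtrees, and it cannot be extended by either of the two smallest inadmissible rule forms.

Our patterns have no repeated variables, so our classes do not contain all the patterns of [2, 6]. Combining repeated variables with unordered regular gaps is left open, as is the extension from tree patterns to graph patterns. We have not tried to optimize the degree of the polynomial in Theorem 10.
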